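\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ms}[1]{\|#1\|_{\rm ms}}

\begin{document}
\title{The Optimal Use of the Hessian Spectrum in Subsampled Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conjugate gradient method profits from the distribution of the eigenvalues of a Hessian, whereas stochastic iterations profit from its finite-sum structure. We determine how far the two advantages can be combined. Suppose that the Hessian is an average of $n$ symmetric matrices with variance at most $\sigma^2$, and that its eigenvalues lie in an arbitrary compact set $\Sigma\subset(0,\infty)$. We prove that the optimal number of passes over the data for computing a Newton step equals, up to universal constants, the degree of a best rational approximation on $\Sigma$ whose only pole is at $-\sigma/\sqrt n$. In other words, the classical theory of Krylov methods remains valid once its pole is moved there from infinity. The lower bound holds for all randomized matrix-free methods, including those that sample adaptively and solve subsampled systems exactly. It is attained by a method that does not know $\Sigma$. For convex components with curvature at most $L$, we also determine the number of Hessian-vector products up to logarithmic factors: eigenvalues above $L/n$ cost almost nothing, while on those below $L/n$ no method improves on a Krylov iteration with the full Hessian.
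\end{abstract}

\section{Introduction}
\label{sec:intro}

When Newton's method is applied to the problem
\begin{equation}\label{problem}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^nF_i(w),
\end{equation}
each iteration calls for an approximate solution of the linear system
\begin{equation}\label{system}
Hp=b,\qquad H=\frac1n\sum_{i=1}^nH_i,
\end{equation}
where $H_i=\nabla^2F_i(w)$ and $b=-\nabla F(w)$. Two kinds of solvers are available for large $n$ and $d$. Krylov methods, such as the conjugate gradient (CG) method, take advantage of clusters and gaps in the spectrum of $H$, but they visit every component at every step. Stochastic gradient iterations (SGI) visit one component at a time, but gain little from clusters and gaps. This paper asks what can be achieved by a method that uses both kinds of structure.

The question arises from the work of Berahas, Bollapragada and Nocedal \cite{bbn}. They compared the two solvers inside a subsampled Newton method, found CG to be superior, and explained its efficiency by the spectra of the Hessians. Their local analysis charges $\mathcal O(n+\bar r\sigma^2/\mu^2)$ component operations per Newton step. Here $\sigma^2$ bounds the variance of the $H_i$, $\mu$ bounds their eigenvalues from below, and $\bar r$ is a number of CG steps determined by the spectrum of the subsampled Hessian. That analysis, which builds on \cite{bbyrdn}, needs a subsample of size $64\sigma^2/\mu^2$. For ill-conditioned problems this exceeds $n$, and it is left open whether sampling and spectral structure can then be exploited together.

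We answer this for every spectrum. Let $\Sigma\subset(0,\infty)$ be a compact set containing the eigenvalues of $H$, and define
\begin{equation}\label{degree}
D_\eta(\Sigma,\epsilon)=\min\Big\{r:\ \max_{\lambda\in\Sigma}\frac{|q(\lambda)|}{(1+\lambda/\eta)^r}\le\epsilon\ \text{ for some polynomial $q$, }\deg q\le r,\ q(0)=1\Big\}.
\end{equation}
For $\eta=\infty$ this is the worst-case number of steps in which the residual-minimizing form of CG reaches relative residual $\epsilon$. Our main result, Theorem~\ref{thm:main}, states that the smallest number $N$ of Hessian samples with which any method can reach that accuracy satisfies
\begin{equation}\label{headline}
n+N\asymp n\,D_\eta(\Sigma,\epsilon),\qquad \eta=\sigma/\sqrt n .
\end{equation}
The term $n$ on the left is the cost of the gradient. The constants are universal, and no logarithmic factors are hidden. In \eqref{headline} a sampled Hessian may be applied to several vectors, and the components need not be convex. Theorem~\ref{thm:convex} treats convex components and counts every Hessian-vector product, at the price of logarithmic factors.

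For a single matrix, the optimality of Krylov methods among deterministic algorithms is due to Nemirovsky \cite{nem}, and their rate on a general set $\Sigma$ is given by a Green's function \cite{dtt}. Lower bounds for randomized algorithms appear in \cite{bhsw,chewi,dem,shamir}. For finite sums, the lower bounds known to us use only the end points of the spectrum. Woodworth and Srebro \cite{ws} treat general randomized methods by means of nonquadratic functions. Arjevani and Shamir \cite{as} treat quadratics and second order methods that are restricted to certain linear-algebraic operations. Hannah et al.\ \cite{hannah} study the case in which $n$ exceeds the condition number. Under a variance assumption, Lin et al.\ \cite{lin}, improving on \cite{kj}, obtain the complexity $n+n^{3/4}\sqrt{\sigma/\mu}$ up to logarithms, with a lower bound for methods that obey a span condition. For quadratics, this is what \eqref{headline} gives when $\Sigma$ is a long interval.

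On the algorithmic side, large outlying eigenvalues can be removed by sketching when a data matrix is available \cite{goss,ds}. Rational functions of a matrix have been applied through stochastic linear solvers in \cite{fmms,mnsuw,js}, and randomized inner iterations have been used to precondition Krylov methods \cite{du}. We use the last two ideas. Solving the shifted systems one after another, however, loses a factor that depends on the precision required. To reach \eqref{headline} we solve them simultaneously and adapt the position of the pole. The main new ingredient of the lower bound is a construction of tridiagonal matrices that have their eigenvalues in $\Sigma$, are hard for Krylov methods, and yet have many small off-diagonal entries.

Section~\ref{sec:model} defines the class of methods, and Section~\ref{sec:algs} describes the algorithms. The main theorem is proved in Section~\ref{sec:analysis}, and convex components are studied in Section~\ref{sec:convex}. Section~\ref{sec:final} discusses the scope of the results.

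\section{Methods Based on Hessian Samples}
\label{sec:model}

Throughout the paper $n\ge2$, the $H_i$ are symmetric, and arithmetic is exact.

\subsection*{The Class of Methods}
A \emph{method} receives $b$ and works in rounds. In each round it selects a set $T\subset\{1,\dots,n\}$ with $|T|\le n/2$ and is charged $|T|$ \emph{samples}. During the round it may make queries of the form
\begin{equation}\label{queries}
v\mapsto H_iv\quad(i\in T),\qquad\qquad v\mapsto\Big(c_0I+\sum_{i\in T}c_iH_i\Big)^{\dagger}v ,
\end{equation}
where $\dagger$ denotes the pseudoinverse. The sets, vectors, coefficients and the output $p$ are arbitrary measurable functions of earlier answers and of random choices. In particular, they are subject to no span condition. We require only that the method be matrix-free, in the sense that its total number of queries is at most some finite number $K$ that does not depend on $d$. The value of $K$ plays no part in the cost.

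A method has \emph{accuracy} $\epsilon$ on a class of systems if $\E\|Hp-b\|^2\le\epsilon^2\|b\|^2$ for each of them, in every dimension. It \emph{uses} $N$ samples if it is never charged more than $N$.

\subsection*{Notation and Nomenclature}
We write $E_i=H_i-H$, and $\ms{x}=(\E\|x\|^2)^{1/2}$ for a random vector $x$. A \emph{pass} consists of $n$ samples, and one pass suffices to multiply any number of given vectors by $H$. The set of functions $q(\lambda)/(1+\lambda/\eta)^r$ in \eqref{degree} is denoted by $\cR_r(\eta)$. We put $D_\eta(\emptyset,\epsilon)=0$. The symbols $\asymp$ and $\mathcal O$ hide universal constants only.

\subsection*{Discussion}
The class contains subsampled Newton methods with uniform or adaptive sampling, whose subsampled systems may be solved exactly at no extra charge. For the quadratics $F_i(w)=\frac12w^TH_iw-b^Tw$, the queries \eqref{queries} provide gradients and proximal steps. Hence the class also contains SVRG \cite{svrg}, its accelerated variants, quasi-Newton methods, and the stochastic solver of \cite{lissa}. The restriction $|T|\le n/2$ is taken from \cite{as}. Without it, or without the bound $K$, one pass would solve every system.

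\section{Implementations of the Algorithms}
\label{sec:algs}

In our algorithms a stochastic iteration is the inner solver. It is applied to a shifted matrix $A=H+\nu I$, with $\nu$ large enough that a few passes give a useful answer. An outer iteration, which uses exact products with $H$, takes care of the spectrum.

\subsection{Two Stochastic Inner Iterations}
Both iterations start from $z_0=0$, draw independent uniform indices $i_t$, and return an approximate solution $S(c)$ of $Az=c$. The first is an averaged stochastic proximal iteration. With $\eta=\sigma/\sqrt n$ and $\alpha=1/(2n\eta)$, it reads
\begin{equation}\label{implicit}
\big(I+\alpha(H_{i_t}+\nu I)\big)z_{t+1}=z_t+\alpha c,\qquad S(c)=\frac1n\sum_{t=1}^nz_t .
\end{equation}
The second is an averaged SGI, for the case $0\preceq H_i\preceq LI$. With $\nu=L/n$, $\alpha=1/(2(L+\nu))$ and $m=400n$, it reads
\begin{equation}\label{sgi}
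z_{t+1}=z_t-\alpha\big((H_{i_t}+\nu I)z_t-c\big),\qquad S(c)=\frac1m\sum_{t=0}^{m-1}z_t .
\end{equation}
Averaging follows Polyak and Juditsky \cite{pj}. Several right-hand sides and shifts can share the same indices $i_t$, and then cost no more samples than one.

\subsection{A Block Iteration}
\label{sec:block}
To approximate the vectors $(\nu A^{-1})^kb$ for $k=1,\dots,s$, set $u_0=b$ and $u_1=\dots=u_s=0$. A \emph{sweep} performs the updates
\begin{equation}\label{sweep}
u_k\leftarrow u_k+S(\nu u_{k-1}-Au_k),\qquad k=1,\dots,s,
\end{equation}
simultaneously, with one fresh sequence of indices shared by all $k$.

Given $r\ge1$, a tolerance $\epsilon$ and a lower bound $\mu>0$ on the eigenvalues of $H$, the \emph{block method} performs $268r$ sweeps with $s=100r$ and the inner iteration \eqref{implicit}. It does so at the same time for all the shifts
\begin{equation}\label{grid}
\nu=\eta Y_j,\qquad Y_j=100^{2^j},\qquad\text{where $j=0$ or } Y_j\le(1+\eta/\mu)/\epsilon .
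\end{equation}
It then multiplies all the resulting vectors by $H$ and returns the vector $p$ in their span that minimizes $\|Hp-b\|$. A sweep takes two passes, so the method uses at most $537rn$ samples. It does not need to know $\Sigma$.

\subsection{A Flexible Krylov Iteration}
\label{sec:flex}
When every product is counted, we use flexible GMRES \cite{saad} with \eqref{sgi} as the preconditioner. Let $v_1=b/\|b\|$. At step $j=1,\dots,r$, start from $x_j=0$ and repeat $\ell$ times the refinement $x_j\leftarrow x_j+S(v_j-Ax_j)$. Obtain $v_{j+1}$ by orthonormalizing $Hx_j$ against $v_1,\dots,v_j$, and stop if $Hx_j$ lies in their span. Return the vector $p$ in the span of the $x_j$ that minimizes $\|Hp-b\|$. This \emph{flexible method} performs $\mathcal O(nr\ell)$ component Hessian-vector products and no linear solves with the $H_i$.

\section{Analysis}
\label{sec:analysis}

\subsection*{Assumptions}
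\begin{enumerate}
\item[A.1] {\bf(Location of the Spectrum)} The eigenvalues of $H$ belong to a nonempty compact set $\Sigma\subset(0,\infty)$. We write $\mu=\min\Sigma$.
\item[A.2] {\bf(Variance of the Components)} For some $\sigma>0$, we have $\frac1n\sum_{i=1}^nE_i^2\preceq\sigma^2I$.
\end{enumerate}

The set $\Sigma$ may consist of intervals, isolated points, or clusters at any number of scales, and the multiplicities of the eigenvalues are arbitrary. Assumption A.2 is the variance condition used in \cite{bbn}.

\begin{thm}\label{thm:main}
Let $0<\epsilon\le\frac12$ and $\eta=\sigma/\sqrt n$. Let $N$ be the smallest number of samples used by a method that has accuracy $\epsilon$ on all systems satisfying A.1 and A.2. Then
\[
10^{-4}\,n\,D_\eta(\Sigma,\epsilon)\ \le\ n+N\ \le\ 10^{4}\,n\,D_\eta(\Sigma,\epsilon).
\]
The upper bound is attained by the block method.
\end{thm}

We first collect some facts about \eqref{degree}. The classes $\cR_r(\eta)$ increase with $r$, and $\cR_r(\eta)\cR_s(\eta)\subset\cR_{r+s}(\eta)$. Also $(1+\lambda/(j\eta))^j\ge1+\lambda/\eta$ for every positive integer $j$. Therefore
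\begin{equation}\label{scaling}
D_\eta(\Sigma,\epsilon^j)\le jD_\eta(\Sigma,\epsilon),\qquad D_{j\eta}(\Sigma,\epsilon)\le jD_\eta(\Sigma,\epsilon).
\end{equation}

A polynomial of degree at most $r$ with $q(0)=1$ can be written as $\prod_{j=1}^r(1-t_j\lambda)$ with complex $t_j$. Replacing each $t_j$ by the point of $[0,1/\mu]$ nearest to its real part does not increase $|q|$ on $[\mu,\infty)$. We call $q$ \emph{reduced} if all $t_j\in[0,1/\mu]$, and we then define
\[
B(q)=\prod_{j=1}^r(1+t_j),\qquad \hat q(\lambda)=\prod_{j:\,t_j\le2}(1-t_j\lambda).
\]

\begin{lem}\label{lem:factor}
Let $q$ be reduced, of degree at most $r$. Then $|\hat q|\le1$ on $[0,1]$, and for $\lambda\ge1$,
\[
|q(\lambda)|\le B(q)(1+\lambda)^r,\qquad|\hat q(\lambda)|\le(2\lambda)^r,\qquad|\hat q(\lambda)|\le3^r|q(\lambda)|/B(q).
\]
\end{lem}

\begin{proof}
All but the last inequality hold factor by factor. For the last, note that $|1-t\lambda|\ge t-1\ge(1+t)/3$ if $t>2$, and that $1\ge(1+t)/3$ if $t\le2$.
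\end{proof}

The next lemma is the classical duality for best uniform approximation.

\begin{lem}\label{lem:dual}
For all $r$ and $\eta\in(0,\infty]$ there is a finitely supported probability measure $\rho$ on $\Sigma$ such that $\int R^2d\rho\ge\min_{R'\in\cR_r(\eta)}\max_\Sigma|R'|^2$ for all $R\in\cR_r(\eta)$.
\end{lem}

\begin{proof}
Let $R^*$ attain the minimum, and let $X\subset\Sigma$ be the set on which $|R^*|$ is largest. The differences $\Delta$ of elements of $\cR_r(\eta)$ form a finite-dimensional space. No such $\Delta$ satisfies $R^*\Delta>0$ on all of $X$, since $R^*-t\Delta$ would then be better for small $t>0$. By separation, some finite convex combination of the functionals $\Delta\mapsto R^*(x)\Delta(x)$, $x\in X$, vanishes. Its weights define $\rho$, and $\int(R^*+\Delta)^2d\rho\ge\int(R^*)^2d\rho=\max_\Sigma|R^*|^2$.
\end{proof}

\subsection{The Upper Bound}

One pass solves a shifted system with an accuracy that improves with the shift.

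\begin{lem}\label{lem:inner}
Suppose that A.1 and A.2 hold and that $\nu\ge8\eta$. Then \eqref{implicit} satisfies
\[
\ms{AS(c)-c}\le(10\eta/\nu)\|c\|.
\]
\end{lem}

\begin{proof}
By A.2, $\|E_i\|\le\sigma\sqrt n=n\eta$, so $\|\alpha E_i\|\le\frac12$. Put $C=I+\alpha A$ and $G_i=(C+\alpha E_i)^{-1}$, so that $0\prec G_i\preceq2I$. Let $y_t=C^{-1}(z_t+\alpha c)$ and $\xi_t=E_{i}z_{t+1}$, where $i=i_t$. Then
\[
z_{t+1}=y_t-\alpha C^{-1}\xi_t=y_t-\alpha G_iE_iy_t,\qquad \xi_t=(I-\alpha E_iG_i)E_iy_t .
\]
Let $\E_t$ denote expectation over $i_t$. Since $\E_tE_i=0$ and $0\preceq\E_t[E_iG_iE_i]\preceq2\sigma^2I$,
\begin{equation}\label{noise}
\|\E_t\xi_t\|\le2\alpha\sigma^2\|y_t\|=\eta\|y_t\|,\qquad \E_t\|\xi_t\|^2\le4\sigma^2\|y_t\|^2 .
\end{equation}
It follows that $\E_t\|z_{t+1}\|^2\le(1+2\alpha\eta+4\alpha^2\sigma^2)\|y_t\|^2\le(1+2\alpha\eta)^2\|y_t\|^2$.

Let $\beta=2\|c\|/\nu$. If $\ms{z_t}\le\beta$, then $\ms{y_t}\le\beta(1+\alpha\nu/2)/(1+\alpha\nu)$. Moreover, $(1+2\alpha\eta)(1+\alpha\nu/2)\le1+\alpha\nu$, because $\nu\ge8\eta$ and $\alpha\eta\le\frac14$. By induction, $\ms{z_t}\le\beta$ and $\ms{y_t}\le\beta$ for all $t$.

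Averaging the identities $Az_{t+1}-c=(z_t-z_{t+1})/\alpha-\xi_t$ gives
\[
AS(c)-c=-\frac{z_n}{\alpha n}-\frac1n\sum_{t=0}^{n-1}\E_t\xi_t-\frac1n\sum_{t=0}^{n-1}(\xi_t-\E_t\xi_t).
\]
The terms of the last sum are martingale differences. By \eqref{noise}, the three expressions have root mean square at most $2\eta\beta$, $\eta\beta$ and $2\sigma\beta/\sqrt n=2\eta\beta$, respectively.
\end{proof}

For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients. The next lemma shows that the degree and the number of digits required contribute additively to the number of sweeps.

\begin{lem}\label{lem:sweep}
Suppose that $\ms{AS(c)-c}\le\theta\|c\|$ for all $c$, where $\theta\le\frac19$. Let $Q$ have degree at most $s$ and $Q(1)=1$. After $t$ sweeps, some linear combination $p$ of $u_1,\dots,u_s$ satisfies
\[
\ms{Hp-b}\le\Big(\max_{\lambda\in\Sigma}\Big|Q\Big(\frac{\nu}{\lambda+\nu}\Big)\Big|+s\|Q\|_1\,\theta^{t/2-s}\Big)\|b\| .
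\]
\end{lem}

\begin{proof}
Let $u_k^*=(\nu A^{-1})^kb$ and $f_k=A(u_k-u_k^*)/\nu$. Then $f_0=0$, $\|u_k-u_k^*\|\le\|f_k\|$, and initially $\|f_k\|\le\|b\|$. The argument of $S$ in \eqref{sweep} is $c=\nu(u_{k-1}-u_{k-1}^*-f_k)$, and the sweep replaces $f_k$ by
\[
f_k^+=(u_{k-1}-u_{k-1}^*)+(AS(c)-c)/\nu .
\]
Since the indices are fresh, $\ms{f_k^+}\le(1+\theta)\ms{f_{k-1}}+\theta\ms{f_k}$. By induction, after $t$ sweeps
\[
\ms{f_k}\le\theta^{-k}(3\theta)^t\|b\|\le\theta^{t/2-s}\|b\| .
\]
Write $1-Q(y)=(1-y)\sum_{k=1}^sc_ky^{k-1}$. Each $c_k$ is a sum of coefficients of $Q$, so $|c_k|\le\|Q\|_1$. Let $p=\sum_kc_ku_k/\nu$. Since $Hu_k^*/\nu=(I-\nu A^{-1})u_{k-1}^*$, we have
\[
b-Hp=Q(\nu A^{-1})b-\sum_{k=1}^sc_kHA^{-1}f_k ,
\]
and $\|HA^{-1}\|\le1$.
\end{proof}

The coefficients of the optimal function in \eqref{degree} can be arbitrarily large in relation to its degree. We now show that in this case the pole can be moved outwards. It can be moved far enough for the improved accuracy in Lemma~\ref{lem:inner} to pay for the coefficients.

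\begin{lem}\label{lem:pole}
Let $r\ge D_\eta(\Sigma,\epsilon)$ and $\epsilon<1$. There are a shift $\nu=\eta Y$ from \eqref{grid} and a polynomial $Q$ of degree at most $100r$ such that
\[
Q(1)=1,\qquad\max_{\lambda\in\Sigma}|Q(\nu/(\lambda+\nu))|\le\epsilon,\qquad\|Q\|_1\le\epsilon\,Y^{16r}.
\]
\end{lem}

\begin{proof}
Rescale so that $\eta=1$. Choose a reduced $q$ of degree at most $r$ with $|q|\le\epsilon(1+\lambda)^r$ on $\Sigma$, and let $B=B(q)\le(1+1/\mu)^r$. In the variable $y=1/(1+\lambda/Y)$,
\begin{equation}\label{linear}
(1-t\lambda)\,y=(1+tY)y-tY,
\end{equation}
and the coefficient norm of this polynomial is at most $2Y(1+t)$ for $t\ge0$.

If $B/\epsilon<100^{5r}$, take $Y=100$ and $Q(y)=q(\lambda)y^{100r}$. Then $|Q|\le\epsilon$ on $\Sigma$ because $y^{100}\le1/(1+\lambda)$, and $\|Q\|_1\le200^rB\le\epsilon Y^{16r}$.

Otherwise let $Y$ be the largest $Y_j$ with $Y_j^{5r}\le B/\epsilon$. It belongs to \eqref{grid}, and $B/\epsilon<Y^{10r}$. Take
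\[
Q(y)=q(\lambda)\,(1-\lambda/2)^{2r}\,\hat q(\lambda)\,y^{4r}.
\]
On $\Sigma\cap[0,1]$ we have $(1-\lambda/2)^2(1+\lambda)\le1$ and $|\hat q|\le1$, so $|Q|\le\epsilon$. On $\Sigma\cap[1,\infty)$, Lemma~\ref{lem:factor} and the inequality $(1+\lambda)y\le Y$ give
\[
|Q|\le\epsilon\cdot\frac{3^r\epsilon}{B}\,\big((1+\lambda)y\big)^{4r}\le\epsilon\,(3/Y)^r\le\epsilon .
\]
Finally, by \eqref{linear}, $\|Q\|_1\le(2Y)^{4r}\cdot B\cdot(3/2)^{2r}\cdot3^r\le BY^{6r}\le\epsilon Y^{16r}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Run the block method with tolerance $\epsilon/2$ and $r=D_\eta(\Sigma,\epsilon/2)$. By \eqref{scaling}, $r\le2D_\eta(\Sigma,\epsilon)$. Let $Y$ and $Q$ be given by Lemma~\ref{lem:pole} for this tolerance. By Lemma~\ref{lem:inner}, we may apply Lemma~\ref{lem:sweep} with $\theta=10/Y\le\min\{\frac19,Y^{-1/2}\}$. Since $s=100r\le Y^r$ and $t/2-s=34r$,
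\[
s\|Q\|_1\theta^{t/2-s}\le Y^r\cdot\tfrac\epsilon2Y^{16r}\cdot Y^{-17r}=\tfrac\epsilon2 .
\]
The method therefore has accuracy $\epsilon$, and it uses at most $1074\,nD_\eta(\Sigma,\epsilon)$ samples.
\end{proof}

\subsection{The Lower Bound}

Let $\tau$ be a finitely supported positive measure on $\Sigma$, and let $\|\cdot\|_\tau$ be the norm of $L^2(\tau)$. The \emph{Jacobi matrix} $J$ of $\tau$ represents multiplication by $\lambda$ in the basis $e_0,e_1,\dots$ of orthonormal polynomials. It is tridiagonal, its eigenvalues are the atoms of $\tau$, and
\[
\|q\|_\tau^2=\tau(\Sigma)\,\|q(J)e_0\|^2 .
\]
Its $(j-1,j)$ entry, which we call \emph{link} $j$, equals $a_j=h_j(\tau)/h_{j-1}(\tau)>0$, where $h_j(\tau)$ is the least norm of a monic polynomial of degree $j$.

Our first step is to show that a link which is placed in a single component costs a constant fraction of a pass. Superposing all placements is a device of \cite{as}. The use of a random rotation to deal with arbitrary queries is related to the arguments of \cite{chewi,dem,shamir}.

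\begin{lem}\label{lem:lift}
Let $J$ be a Jacobi matrix of order greater than $k$, and let $W\subset\{1,\dots,k\}$. For $j\in W$ let $\Lambda_j$ be a symmetric matrix, supported on rows and columns $j-1$ and $j$, whose off-diagonal entry is $a_j$. For $\omega\in\{1,\dots,n\}^W$ put
\begin{equation}\label{blocks}
J_i^\omega=J-\sum_{j\in W}\Lambda_j+n\sum_{j\in W:\ \omega_j=i}\Lambda_j,\qquad G_i=\bigoplus_\omega J_i^\omega .
\end{equation}
Suppose that a method uses $N$ samples and has accuracy $\epsilon$ on all systems with $H_i=U(G_i\otimes I_m)U^T$, where $m\ge1$ and $U$ is orthogonal. If $|W|\ge8N/n+2$, then $\|q(J)e_0\|\le2\epsilon$ for some polynomial $q$ of degree at most $k$ with $q(0)=1$.
\end{lem}

\begin{proof}
Let $\zeta$ be the least value of $\|q(J)e_0\|$. It equals the minimum of $\|Jx-e_0\|$ over $x\in{\rm span}\{e_0,\dots,e_{k-1}\}$. Put $r=|W|$, $G=\frac1n\sum_iG_i=\bigoplus_\omega J$ and $b_0=n^{-r/2}\bigoplus_\omega e_0$, and let $d_0$ be the order of $G$.

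\emph{Reachable vectors.} Consider any sequence of sets $T_1,T_2,\dots$ of size at most $n/2$ and total size at most $N$. In block $\omega$, place a marker on the first link of $W$. At the start of round $l$, advance the marker through $W$ for as long as the marked link $j$ has $\omega_j\in T_l$. If the marker rests on link $j$, associate with the block the space ${\rm span}\{e_0,\dots,e_{j-1}\}$. If it has passed all of $W$, associate the whole block. Let $\cK$ be the direct sum of these spaces. It contains $b_0$ and grows from round to round. During round $l$ it is invariant under $G_i$ for all $i\in T_l$, because the marked entry of $J_i^\omega$ is zero.

If the marker passes all of $W$, then the successive coordinates of $\omega$ lie in sets $T_{l_1},\dots,T_{l_r}$ with $l_1\le\dots\le l_r$. With $\pi_l=|T_l|/n\le\frac12$, the fraction of such $\omega$ is at most
\[
\sum_{l_1\le\dots\le l_r}\pi_{l_1}\cdots\pi_{l_r}\le(2/3)^r\prod_l\frac1{1-3\pi_l/2}\le(2/3)^re^{3N/n}\le\frac12 .
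\]
Here we used $1/(1-u)\le e^{2u}$ for $0\le u\le\frac34$, and $(2/3)^8e^3<1$. Hence, for \emph{every} sequence of sets,
\begin{equation}\label{reach}
\|Gx-b_0\|^2\ge\zeta^2/2\qquad\text{for all }x\in\cK .
\end{equation}

\emph{Arbitrary queries.} Let $K$ bound the number of queries, let $m=2(K+1)d_0$, and fix a unit vector $f\in\R^m$. Draw $U$ from the Haar distribution and set $b=U(b_0\otimes f)$. Let $g_1,\dots,g_{K+1}$ be independent standard Gaussian vectors in $\R^{d_0}\otimes\R^m$, viewed as $d_0\times m$ matrices. Their rows span a uniformly distributed subspace $\cG\subset\R^m$ of dimension $m/2$.

We generate $U$ gradually. Let $\cV$ be the span of $b$ and of the queries and answers so far. We maintain that $U^T$ has been revealed on $\cV$, and that $U$ is conditionally uniform among the orthogonal matrices consistent with this information. If a query $v$ has a nonzero component orthogonal to $\cV$, then $U^T$ maps the direction of that component to a uniform unit vector orthogonal to $U^T\cV$. We realize this vector as the normalized projection of the next unused $g_t$. Thus $U^Tv\in U^T\cV+\R g_t$. The answer is $U(\Phi\otimes I_m)U^Tv$, where $\Phi$ belongs to the algebra generated by the identity and the $G_i$ of the current round. We reveal this value of $U$ from its conditional distribution. The output $p$ is treated as one more query.

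The space $\cK\otimes f+\R^{d_0}\otimes\cG$ contains $U^Tb$ and every $g_t$, and is invariant under $\Phi\otimes I_m$. By induction it contains $U^T\cV$. Hence $U^Tp\in x\otimes f+\R^{d_0}\otimes\cG$ for some $x\in\cK$. Let $f'$ be the projection of $f$ onto $\cG^\perp$. Projecting $U^T(Hp-b)$ onto $\R^{d_0}\otimes\cG^\perp$ and using \eqref{reach}, we obtain
\[
\|Hp-b\|^2\ge\|Gx-b_0\|^2\|f'\|^2\ge\tfrac12\zeta^2\|f'\|^2 .
\]
Since $\E\|f'\|^2=\frac12$ and $\|b\|=1$, we conclude that $\epsilon^2\ge\zeta^2/4$.
\end{proof}

Assumption A.2 allows a link to be placed in one component only if its size is $\mathcal O(\eta)$. A Jacobi matrix with eigenvalues far above $\eta$ need not have many such links. The following lemma creates them by adding small masses to the measure. The new atoms are selected greedily, in the manner of Leja points.

\begin{lem}\label{lem:links}
Let $Y\ge2$, and let $X\subset(0,Y]$ be a compact set with more than $k$ points. Let $\tau_0$ be a finitely supported probability measure on $X$ with at most one atom in $(1,\infty)$. There is a finitely supported measure $\tau\ge\tau_0$ on $X$, of mass at most $2$, such that
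\begin{enumerate}
\item[(i)] $\max_X|f|\le(4Y)^k\|f\|_\tau$ for every polynomial $f$ of degree at most $k$;
\item[(ii)] at least $(k-4)/5$ of the links $a_1,\dots,a_k$ of $\tau$ are at most $2$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $Z=4Y\ge8$ and $\|f\|_X=\max_X|f|$. We construct $\tau_0\le\tau_1\le\dots\le\tau_k=\tau$ so that
\begin{equation}\label{invariant}
\|f\|_X\le Z^j\|f\|_{\tau_j}\qquad\text{whenever }\deg f\le j .
\end{equation}
This holds for $j=0$. Assume it for $j-1$. Since $X$ has more than $k$ points, $\|\cdot\|_{\tau_{j-1}}$ is then a norm on the polynomials of degree less than $j$, and $h=h_{j-1}(\tau_{j-1})$ is positive. Let $\phi$ be the monic polynomial of degree $j-1$ with norm $h$. Subtract from $\lambda\phi$ its projection, in $L^2(\tau_{j-1})$, onto the polynomials of degree less than $j$, and call the result $\psi$. The projection has norm at most $Yh$, so the induction hypothesis gives
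\begin{equation}\label{psi}
\|\psi\|_X\le2YZ^{j-1}h=\tfrac12Z^jh .
\end{equation}
Every $f$ of degree at most $j$ has an orthogonal decomposition $f=\beta\psi+g$ with $\deg g<j$. In particular, $\|g\|_X\le Z^{j-1}\|f\|_{\tau_{j-1}}$.

If $\|\psi\|_{\tau_{j-1}}\ge h$, set $\tau_j=\tau_{j-1}$. Then $|\beta|h\le\|f\|_{\tau_j}$, and \eqref{psi} gives $\|f\|_X\le(\frac12Z^j+Z^{j-1})\|f\|_{\tau_j}$. This implies \eqref{invariant}.

Otherwise, call $j$ an \emph{insertion}, and obtain $\tau_j$ by adding mass $4Z^{-2j}$ at a point $x\in X$ that maximizes $|\psi|$. Then $|f(x)|\le\frac12Z^j\|f\|_{\tau_j}$ and $|\beta|\,\|\psi\|_X\le|f(x)|+\|g\|_X$. Hence $\|f\|_X\le(\frac12Z^j+2Z^{j-1})\|f\|_{\tau_j}$, which again implies \eqref{invariant}.

The total added mass is at most $4/(Z^2-1)<1$. This proves (i), which also shows that $\tau$ has more than $k$ atoms.

Let $j$ be an insertion, with $h$ and $\psi$ as above. Then $h_{j-1}(\tau)\ge h$, while \eqref{psi} gives
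\[
h_j(\tau)^2\le\|\psi\|_\tau^2\le h^2+\tfrac14Z^{2j}h^2\sum_{i\ge j}4Z^{-2i}\le4h^2 .
\]
Thus $a_j\le2$ at each insertion. Let $m$ be the number of insertions. The Jacobi matrix $J$ of $\tau$ has at most $m+1$ eigenvalues greater than $1$. Its principal submatrices on the even and on the odd indices are diagonal, so by interlacing at most $2(m+1)$ diagonal entries of $J$ exceed $1$. Since $J\succ0$, each link greater than $1$ is adjacent to such an entry, and there are at most $4(m+1)$ such links. The number of $j\le k$ with $a_j\le2$ is therefore at least $\max\{m,\,k-4m-4\}\ge(k-4)/5$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Rescale so that $\eta=4$, that is, $\sigma^2=16n$. By running a method three times, each time on the current residual, we obtain accuracy $\epsilon^3\le\epsilon/4$ with $N'=3N+2n$ samples. Put
\[
r=\lceil8N'/n\rceil+2,\qquad k=5r+4\le120(1+N/n),\qquad\delta=\epsilon/\sqrt2 .
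\]
Let $\rho$ be the measure of Lemma~\ref{lem:dual} for the class $\cR_{19k}(1)$. We shall find a function $R$ in this class with $\int R^2d\rho\le\epsilon^2$. Then $D_1(\Sigma,\epsilon)\le19k$, and \eqref{scaling} gives $D_4(\Sigma,\epsilon)\le76k\le10^4(1+N/n)$, as required.

\emph{Step 1.} We claim that for each $Y\ge2$ there is a reduced polynomial $q_Y$ of degree at most $k$ such that
\begin{equation}\label{qY}
\int_{(0,1]}q_Y^2\,d\rho\le\delta^2,\qquad|q_Y|\le\delta\,(4Y)^k\ \text{ on }X=\Sigma\cap(0,Y].
\end{equation}
If $X$ has at most $k$ points, take $q_Y=\prod_{x\in X}(1-\lambda/x)$. Otherwise let $\tau_0$ be the restriction of $\rho$ to $(0,1]$, with the remaining mass placed at $\mu$. Let $\tau$ be given by Lemma~\ref{lem:links}, let $J$ be its Jacobi matrix, and let $W$ consist of $r$ indices $j\le k$ with $a_j\le2$.

In \eqref{blocks} take $\Lambda_j=a_j(e_{j-1}e_j^T+e_je_{j-1}^T)$, and write $V_i=\sum_{j:\,\omega_j=i}\Lambda_j$. Each coordinate of $V_ix$ is a sum of at most two terms, so
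\[
\frac1n\sum_{i=1}^n\|(J_i^\omega-J)x\|^2\le n\sum_{i=1}^n\|V_ix\|^2\le2n\sum_{j\in W}a_j^2(x_{j-1}^2+x_j^2)\le16n\|x\|^2 .
\]
The systems in Lemma~\ref{lem:lift} therefore satisfy A.1 and A.2. That lemma yields a polynomial $q$ with $\|q(J)e_0\|\le\epsilon/2$, and hence $\|q\|_\tau\le\delta$. Now \eqref{qY} follows from $\tau\ge\tau_0$ and Lemma~\ref{lem:links}(i), and it is preserved when $q$ is made reduced.

\emph{Step 2.} Call $Y$ \emph{large} if $B(q_Y)\le\delta Y^{3k}$. We claim that if $Y$ is not large, then the function $\Psi_Y=\hat q_Y/(1+\lambda)^{3k}\in\cR_{3k}(1)$ satisfies
\begin{equation}\label{damp}
|\Psi_Y|\le1\ \text{ on }[0,1],\qquad|\Psi_Y|\le Y^{-k}\ \text{ on }\Sigma\cap[1,\infty).
\end{equation}
The first bound is part of Lemma~\ref{lem:factor}. On $\Sigma\cap[1,Y]$, the same lemma and \eqref{qY} give $|\hat q_Y|\le(12/Y^2)^k$, so that $|\Psi_Y|\le(3/(2Y^2))^k\le Y^{-k}$. For $\lambda>Y$ we have $|\Psi_Y|\le(2\lambda/(1+\lambda)^3)^k\le Y^{-k}$.

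\emph{Step 3.} Since $B(q_Y)\le(1+1/\mu)^k$, the sequence $2,4,16,\dots$, in which each term is the square of the previous one, has a first large term $Y$. Let $\Psi=\Psi_{\sqrt Y}$ if $Y>2$, and $\Psi=(1+\lambda)^{-k}$ if $Y=2$. In both cases $|\Psi|\le1$ on $[0,1]$ and $|\Psi|\le Y^{-k/2}$ on $\Sigma\cap[1,\infty)$. Define
\[
R=\frac{q_Y}{(1+\lambda)^k}\,\Psi^6\in\cR_{19k}(1).
\]
On $(0,1]$ we have $|R|\le|q_Y|$. On $\Sigma\cap[1,\infty)$, Lemma~\ref{lem:factor} gives $|R|\le B(q_Y)Y^{-3k}\le\delta$. Hence $\int R^2d\rho\le2\delta^2=\epsilon^2$.
\end{proof}

\subsection{Consequences}

Let $g_\Sigma(z,w)$ be the Green's function of the complement of $\Sigma$ in the Riemann sphere. Asymptotically, a Krylov method reduces the residual by the factor $\exp(-g_\Sigma(0,\infty))$ per pass. The corresponding statement for sampling methods is as follows.

\begin{cor}\label{cor:green}
Let $\Sigma$ be a finite union of intervals of positive length. For all sufficiently small $\epsilon$,
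\[
N\asymp\frac{n\log(1/\epsilon)}{g_\Sigma(0,-\sigma/\sqrt n)} .
\]
\end{cor}

\begin{proof}
The map $\varphi(\lambda)=\lambda/(\lambda+\eta)$ fixes $0$ and sends $-\eta$ to $\infty$. The class $\cR_r(\eta)$ consists of the functions $Q\circ\varphi$ with $\deg Q\le r$ and $Q(0)=1$. The $r$th root of the least uniform norm of such a $Q$ on $\varphi(\Sigma)$ tends to $\exp(-g_{\varphi(\Sigma)}(0,\infty))$; see \cite{dtt}. By conformal invariance, $g_{\varphi(\Sigma)}(0,\infty)=g_\Sigma(0,-\eta)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $\Sigma=[\mu,L]$ with $L\ge\max\{2\mu,\eta\}$, the Chebyshev polynomials on $\varphi(\Sigma)$ give, for all $\epsilon\le\frac12$,
\[
n+N\asymp n+\frac{n\log(1/\epsilon)}{\log\big(1+\sqrt{\mu/\eta}\big)} .
\]
When $\eta\ge\mu$, the second term is of order $n^{3/4}\sqrt{\sigma/\mu}\,\log(1/\epsilon)$. The condition $n\ge64\sigma^2/\mu^2$ of \cite{bbn} is the same as $\eta\le\mu/8$. In that range the function $(1+\lambda/\eta)^{-r}$ is at most $9^{-r}$ on $\Sigma$, so a bounded number of passes per digit suffices for every spectrum. Thus the eigenvalue distribution matters most outside the range covered by that analysis.

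The block method also yields a local complexity bound for the nonlinear problem \eqref{problem}. It requires no relation between $n$ and the condition number, and no assumption on the moments of the iterates.

\begin{cor}\label{cor:newton}
Suppose that the Hessians $\nabla^2F_i(w)$ satisfy A.1 and A.2 for every $w$, that $\nabla^2F$ is Lipschitz continuous with constant $M$, and that $\|\nabla F(w_0)\|\le\mu^2/(4M)$. Then Newton's method, with steps computed by the block method, reduces the gradient norm by a factor $\epsilon\le\frac12$ with an expected number
\[
\mathcal O\big(n\,D_{\sigma/\sqrt n}(\Sigma,\tfrac12)\log(1/\epsilon)\big)
\]
of component gradients and Hessian samples.
\end{cor}

\begin{proof}
At each iterate, repeat the block method with accuracy $\frac18$ until $\|Hp-b\|\le\frac14\|b\|$. Each trial succeeds with probability at least $\frac34$, and by \eqref{scaling} it costs $\mathcal O(nD_\eta(\Sigma,\frac12))$. The accepted step has $\|p\|\le5\|b\|/(4\mu)$. Hence $\|\nabla F(w+p)\|\le\frac14\|b\|+\frac M2\|p\|^2\le\frac12\|b\|$ whenever $\|b\|\le\mu^2/(4M)$.
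\end{proof}

\section{Convex Components and Hessian-Vector Products}
\label{sec:convex}

We now replace A.2 by the following condition, with $\Sigma\subset(0,L]$.
\begin{enumerate}
\item[A.3] {\bf(Convex Components)} $0\preceq H_i\preceq LI$ for all $i$.
\end{enumerate}
The threshold is now $\eta=L/n$. Let
\[
r_0=D_\infty\big(\Sigma\cap(0,\eta],\,\epsilon\big)
\]
be the number of steps that a Krylov method would need if the eigenvalues above $\eta$ were absent. A reduced polynomial that attains $r_0$ is at most $(1+\eta/\mu)^{r_0}(1+\lambda/\eta)^{r_0}$ in absolute value for $\lambda\ge\eta$, and each additional factor $(1+\lambda/\eta)^{-1}$ is at most $\frac12$ there. Therefore
\begin{equation}\label{lowpart}
D_\eta(\Sigma,\epsilon)\le r_0+\big\lceil r_0\log_2(1+\eta/\mu)+\log_2(1/\epsilon)\big\rceil .
\end{equation}

\begin{thm}\label{thm:convex}
Let $0<\epsilon\le\frac12$, $\eta=L/n$ and $D=D_\eta(\Sigma,\epsilon)$, and consider the systems that satisfy A.1 and A.3.
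\begin{enumerate}
\item[(a)] If a method has accuracy $\epsilon$ and uses $N$ samples, or $N$ component Hessian-vector products, then $n+N\ge nr_0/16$. This holds even if it is known that $H_i\succeq\mu I$ for all $i$.
\item[(b)] If $\Sigma$ is a union of intervals of length at least $\delta$, the flexible method attains accuracy $\epsilon$ with $\mathcal O\big(nD\log(nLD/(\delta\epsilon))\big)$ component Hessian-vector products.
\item[(c)] If $\Sigma\supset[\eta/2,\eta]$, then $D\le3r_0$, and $\mathcal O(nr_0)$ samples suffice.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Two runs of the method give accuracy $\epsilon/2$ with $2N+n$ samples. Put $k=\lceil8(2N+n)/n\rceil+2\le16(1+N/n)$, and suppose that $k<r_0$. By Lemma~\ref{lem:dual} there is a probability measure $\rho$ on $\Sigma\cap(0,\eta]$ such that $\|q\|_\rho>\epsilon$ whenever $\deg q\le k$ and $q(0)=1$. Its Jacobi matrix $J$ has order greater than $k$, and $J-\mu I\succeq0$ has a lower bidiagonal Cholesky factor. For $j\in W=\{1,\dots,k\}$, let $\Lambda_j$ be the outer product of the column of this factor that is supported on $j-1$ and $j$. Then
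\[
0\preceq J_i^\omega-\mu I\preceq n(J-\mu I)\preceq(L-\mu)I ,
\]
so the systems of Lemma~\ref{lem:lift} are admissible. That lemma gives $\|q\|_\rho\le\epsilon$ for some $q$, a contradiction.

For the other two parts, we first show that the inner iteration \eqref{sgi} satisfies
\begin{equation}\label{ninth}
\ms{AS(c)-c}\le\tfrac19\|c\| .
\end{equation}
Put $A_t=H_{i_t}+\eta I$. Since $0\preceq I-\alpha A_t\preceq(1-\alpha\eta)I$, we have $\|z_t\|\le\|c\|/\eta$. Using $\|A_tz\|^2\le(L+\eta)z^TA_tz$ and $2\alpha\le1/\eta$, we obtain
\[
\|z_{t+1}\|^2\le\|z_t\|^2-\alpha z_t^TA_tz_t+3\alpha\|c\|^2/\eta .
\]
Hence $\sum_{t<m}\E\|E_{i_t}z_t\|^2\le L\sum_{t<m}\E[z_t^TA_tz_t]\le3mn\|c\|^2$. Now
\[
AS(c)-c=-\frac{z_m}{\alpha m}-\frac1m\sum_{t<m}E_{i_t}z_t ,
\]
and the terms of the sum are martingale differences. The root mean square is therefore at most $\big(2(n+1)/m+\sqrt{3n/m}\big)\|c\|$, which proves \eqref{ninth} for $m=400n$.

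(b) Let $r=D_\eta(\Sigma,\epsilon/4)\le3D$ and $P=HA^{-1}$. As in the analysis of inexact Krylov methods \cite{ss}, define $\Delta=\sum_jP(Ax_j-v_j)v_j^T$, so that $(P+\Delta)v_j=Hx_j$. The $v_j$ are then the exact Arnoldi vectors of $P+\Delta$. Consequently, also in the case of an early stop,
\[
\|Hp-b\|\le\|Q(P+\Delta)b\|\qquad\text{whenever }\deg Q\le r,\ Q(0)=1 .
\]
By \eqref{ninth}, $\E\|\Delta\|^2\le r\,81^{-\ell}$.

Choose $Q$ with $|Q|\le\epsilon/4$ on $\varphi(\Sigma)$, where $\varphi(\lambda)=\lambda/(\lambda+\eta)$. This subset of $[0,1]$ contains the eigenvalues of $P$, and it is a union of at most $1/\delta'$ intervals of length at least $\delta'=\delta/(4nL)$. By Markov's inequality for derivatives, $|Q^{(j)}|\le(2r^2/\delta')^j\epsilon/4$ on it. Taylor's formula then gives $|Q|\le\epsilon/2$ on its complex neighborhood of radius $\gamma=\delta'/(4r^2)$.

The boundary of this neighborhood has length at most $2+2\pi\gamma/\delta'<2\pi$. If $\|\Delta\|\le\gamma^2/4$, then on the boundary the resolvents of $P$ and $P+\Delta$ differ by at most $2\|\Delta\|/\gamma^2\le\frac12$. By Cauchy's formula, $\|Q(P+\Delta)-Q(P)\|\le\epsilon/4$, and the relative residual is at most $\epsilon/2$. In all cases it is at most $1$. The probability that $\|\Delta\|>\gamma^2/4$ is at most $16r\,81^{-\ell}/\gamma^4$, which is less than $\epsilon^2/2$ for some $\ell=\mathcal O(\log(nLD/(\delta\epsilon)))$.

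(c) Rescale so that $\eta=1$, and let $q$ be a reduced polynomial that attains $r=r_0$. Since $|q|\le\epsilon$ on $[\frac12,1]$, the extremal growth property of the Chebyshev polynomials gives $|q(\lambda)|\le\epsilon(2|4\lambda-3|)^r$ for real $\lambda$ outside this interval. Hence $B(q)=q(-1)\le14^r\epsilon$, and $|q(\lambda)|\le\epsilon(1+\lambda)^{3r}$ for $\lambda\ge1$. Thus $D\le3r$. With $y=1/(1+\lambda)$, the polynomial $Q(y)=q(\lambda)y^{3r}$ has $\|Q\|_1\le28^r\epsilon$ by \eqref{linear}. By \eqref{ninth} and Lemma~\ref{lem:sweep}, $12r$ sweeps with $s=3r$ and the inner iteration \eqref{sgi} give accuracy $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ at most doubles $r_0$.
\end{proof}

Parts (a) and (b), together with \eqref{lowpart}, show that the optimal number of products is $n(1+r_0)$, up to factors logarithmic in $n$, $L/\mu$, $L/\delta$ and $1/\epsilon$. The proof of (a) works for any $\eta\le L/n$, and the systems it produces have variance at most $n\eta^2$. Hence, when $\sigma\le L/\sqrt n$, adding the condition $\mu I\preceq H_i\preceq LI$ of \cite{bbn} to Theorem~\ref{thm:main} changes the complexity by logarithmic factors at most.

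As an illustration, let $L/\mu=n^3$ and $\Sigma=[\mu,2\mu]\cup[L/n,L]$, and fix $\epsilon$. A Krylov method with the full Hessian needs at least order $\sqrt n$ steps in the worst case, that is, order $n^{3/2}$ products. The standard guarantee for accelerated variance-reduced methods is of order $\sqrt{nL/\mu}=n^2$. The flexible method needs $\mathcal O(n\log^2n)$ products.

\section{Final Remarks}
\label{sec:final}

We have determined, for every spectrum, the number of Hessian samples needed to compute a Newton step. The result also clarifies the comparison between CG and stochastic gradient solvers. Each is the right tool for one part of the spectrum, and the dividing point is $\sigma/\sqrt n$, or $L/n$ for convex components. An optimal method uses the stochastic iteration inside and the Krylov iteration outside.

The constant-factor characterization counts samples, and the block method applies each sample to many vectors. When all products are counted, our bounds are tight only up to logarithmic factors, one of which depends on the width of the narrowest cluster. We have not optimized the constants or studied rounding errors and practical performance. Methods that have access to a square root of the Hessian, such as Newton-Sketch \cite{pw}, lie outside the class covered by our lower bounds.

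\end{document}
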